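\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\rd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Finding the most likely failure of a Gaussian system without listing its linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian vector causes a failure when it violates one of $J$ linear constraints, all of which hold strictly at its mean. We suppose that the constraints are not listed. Instead an oracle, typically a linear program, returns the most heavily loaded constraint at any point we choose. We give a branching importance sampler that finds the most likely failure point exactly, with probability at least $1-\delta$. Its expected number of oracle calls is $O(J\log^6(\bar J/\delta))$, where $\bar J$ is any known upper bound on $J$. This bound does not depend on the dimension, the rarity of failure, or how nearly the constraints coincide. Order $J$ calls are necessary, while finding the second most likely constraint can take order $2^{J/2}$ calls. When $J$ is known, $J^2/\varepsilon$ calls, up to logarithmic factors, give with high probability a list of constraints that accounts for all but a fraction $\varepsilon$ of the failure probability. A geometric consequence is that the Euclidean norm can be maximized exactly over a rational polytope, in randomized time polynomial in the input length and the number of vertices.
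\end{abstract}

\section{Introduction}

This paper is about locating the most probable way for a system to fail when its failure modes have not been enumerated. Our sampler moves a population of random points outward, each in the direction of the constraint that it currently loads most heavily. Likelihood ratios decide which points reproduce and which are dropped.

\citet{omc} study the probability
\begin{equation}\label{eq:mu}
\mu=\Pr\Bigl(\bigcup_{j=1}^JH_j\Bigr),\qquad H_j=\{\omega_j^\tran x\ge\tau_j\},\qquad x\sim\dnorm(0,I),
\end{equation}
with unit vectors $\omega_j\in\real^d$. Their ALOE sampler, which descends from \citet{kl}, has a relative error that stays bounded however small $\mu$ is. It needs the list of all pairs $(\omega_j,\tau_j)$. Given that list, it is also trivial to find the most likely failure point, known as the instanton or design point: take the smallest $\tau_j$.

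The list is lost once a grid operator may respond to the random input. An input is then safe if some redispatch satisfies the network constraints. The safe set is still a polyhedron, but it is a projection, and listing the facets of a projection is NP-hard even when time is measured against the size of the output \citep{tiwary}. What remains easy is to solve a linear program that names the first facet met along a given ray. \citet{cps} look for instantons in a model of this kind by heuristic local search. In structural reliability, the danger of overlooking the dominant design point is well known \citep{dkd,breitung}. \citet{arief} show how missing it leads to underestimates of $\mu$ that the usual diagnostics do not detect.

We show that a nearly linear number of such linear programs, counted against $J$, finds the global instanton exactly with high probability. We assume only that all $\tau_j>0$ and that a crude upper bound on $J$ is available. There is no separation, nondegeneracy or mixing condition.

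Section~\ref{sec:gauss} states this as Theorem~\ref{thm:main} and gives the algorithm. It also draws the consequences for norm maximization over polytopes. Section~\ref{sec:is} presents the two sampling properties behind the theorem. It then shows how to collect the constraints that matter for $\mu$, so that ALOE can be applied to them. Section~\ref{sec:comp} compares our bounds with earlier ones and proves two lower bounds. Section~\ref{sec:power} treats power systems with redispatch, and Section~\ref{sec:disc} discusses limitations. The longer proofs are in the appendix.

Several ingredients are borrowed. Branching with weights goes back to \citet{kh}, and our way of removing overlap between starting distributions is that of \citet{kl}. Revealing a hidden vector gradually, as the drift of a Brownian motion, is the device underlying stochastic localization \citep{eldan}. The integral of an upper envelope of likelihoods, which controls our population size, is that of \citet{sht}. The principle that $J$ points have only about $J$ interesting pairs of location and scale is familiar from hierarchical nets \citep{hm}.

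\section{Gaussian case}\label{sec:gauss}

With $\tau_j>0$ we can encode $H_j$ by the single vector $\omega_j/\tau_j$. So let $V\subset\real^d$ be an unknown set of $J$ distinct vectors, and put
$$
H_v=\{x\mid v^\tran x\ge1\},\qquad H=\bigcup_{v\in V}H_v,\qquad \mu=\Pr(H).
$$
The number $v^\tran x$ is the loading of constraint $v$, as a fraction of its margin at the origin. Our only access to $V$ is through the oracle
$$
\tp(x)=\mathop{\rm argmax}_{v\in V}\ v^\tran x ,
$$
which returns the vector itself. Ties are broken by any fixed ordering of $V$; our algorithm meets them with probability zero. If the ray through $x$ meets $H$, then $\tp(x)$ is the first constraint that it crosses.

Define
$$
R=\max_{v\in V}\|v\|\qquad\text{and}\qquad\Delta_v=R^2-\|v\|^2,
$$
and suppose that $R>0$. The largest single event probability is $\umu=\Phi(-1/R)$. The instantons, meaning the points of highest density in $H$, are the points $v/R^2$ with $\Delta_v=0$. Our task is therefore to find the longest vectors in $V$.

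The user supplies $\bar J\ge J$ and $\delta\in(0,1/2]$. We let $a$ be the least positive integer with
\begin{equation}\label{eq:a}
a^2\ge C_0\log(\bar J/\delta),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
The search in Section~\ref{sec:alg} makes $O(J\log^6(\bar J/\delta))$ oracle calls in expectation, and returns a set $W\subseteq V$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\dist(v,W)\le6a\sqrt{\Delta_v}\qquad\text{for every }v\in V.
\end{equation}
In that case $W$ contains every longest vector of $V$.
\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

The oracle is linear optimization over the convex hull of $V$. Because $\bar J$ enters only through its logarithm, an exponentially large bound is good enough for polynomial time.

\begin{corollary}\label{cor:poly}
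Let $P=\{Ay+c\mid By\le b\}$ be nonempty and bounded, with rational data of total bit length $N$. Let $J$ be its number of vertices, which need not be known. For each task below there is a randomized algorithm that, with probability at least $3/4$, finishes correctly in time polynomial in $N$ and $J$:
\begin{compactenum}[\quad(i)]
\item find all points of $P$ with the largest Euclidean norm;
\item compute the squared diameter of $P$;
\item list all vertices of $P$, provided that they lie on a sphere.
\end{compactenum}
\end{corollary}
\begin{proof}
Each vertex of $P$ is the image of a face of $\{y\mid By\le b\}$, so $\bar J=2^N$ is valid. For (i), apply Theorem~\ref{thm:main} to the vertex set, with linear programming as the oracle. The appendix checks that polynomially many bits of precision suffice. For (ii), apply (i) to $P-P$, which has at most $J^2$ vertices. For (iii), linear programming finds vertices that form an affine basis of $P$ \citep{gls}. One point of their affine hull is equidistant from them, and it is then equidistant from all the vertices. Move it to the origin and apply (i).
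\end{proof}

\subsection{General Gaussians}

Suppose that the input is $y=\eta+Ax$ with $x\sim\dnorm(0,I)$, and that failure means $g_j^\tran y\ge k_j$ for some $j$. If $g_j^\tran\eta<k_j$ for all $j$, then $V$ consists of the vectors $A^\tran g_j/(k_j-g_j^\tran\eta)$. The matrix $A$ may be singular, and its conditioning plays no role in Theorem~\ref{thm:main}.

\subsection{Sampling algorithms}\label{sec:alg}

Write
$$
L_t(u,x)=\exp\bigl(u^\tran x-t\|u\|^2/2\bigr)
$$
for the density of $\dnorm(tu,tI)$ relative to $\dnorm(0,tI)$. At any moment, $W$ is the set of all oracle answers seen so far.

The basic operation is a \emph{sweep}. Its inputs are a nonempty set $S\subseteq W$ of seeds, two times $0<t'<t''\le144a^6t'$, and an effort $\lambda>0$. Put $t_0=t'$ and
$$
t_{i+1}=\min\Bigl\{t'',\ \Bigl(1+\frac1{36a^4}\Bigr)t_i\Bigr\},\qquad h_i=t_{i+1}-t_i,
$$
stopping at the first $m$ with $t_m=t''$. Thus $m=O(a^4\log a)$. Let $n=\lambda(m+1)$. A particle has a position $x$ and a weight $c$. The sweep does step 1 and then repeats steps 2 and 3 for $i=0,\dots,m$, with independent random choices throughout.

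\medskip
\begin{compactenum}[\quad1)]
\item For each $w\in S$, draw a Poisson$(2n)$ number of points from $\dnorm(t_0w,t_0I)$. Retain those for which $w$ maximizes $L_{t_0}(\cdot,x)$ over $S$, and give them weight $2L_{t_0}(w,x)$. They are the candidates of generation $0$.
\item For each candidate $(x,c)$ of generation $i$, call the oracle to get $u=\tp(x)$. Let
$$
c'=\begin{cases}\min\{c,\,L_{t_i}(u,x)\},&\dist(u,S)\le4a/\sqrt{t'},\\0,&\text{otherwise.}\end{cases}
$$
The candidate survives with probability $c'/c$, and its weight becomes $c'$.
\item If $i<m$, each survivor has a Poisson$(2)$ number of children. A child has position $x+y$, with $y\sim\dnorm(h_iu,h_iI)$, and weight $2c'L_{h_i}(u,y)$. The children are the candidates of generation $i+1$.
\end{compactenum}
\medskip

The \emph{search} runs sweeps at shrinking length scales. At scale $r$ it uses only those known vectors that have a known neighbor at a comparable distance:
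$$
S_r=\bigl\{w\in W\bigm| r/(4a)\le\|u-w\|\le2r\text{ for some }u\in W\bigr\}.
$$

\begin{compactenum}[\quad A)]
\item Call the oracle at $a^2$ independent $\dnorm(0,I)$ points.
\item Let $r$ be the largest number $2^k$, $k\in\mathbb Z$, that is smaller than all scales used so far and has $S_r$ nonempty. If there is none, return $W$.
\item Sweep with $S=S_r$, $t'=(2ar)^{-2}$, $t''=(6a/r)^2$ and $\lambda=a^2$. Go to B.
\end{compactenum}

\section{Importance sampling properties}\label{sec:is}

If we knew a longest vector $v$, we could follow a Brownian motion with drift $v$, and the oracle would eventually answer $v$. The sweep imitates that motion without knowing $v$. It can do so because the answer $u=\tp(x)$ has $u^\tran x\ge v^\tran x$ and $\|u\|\le R$. For every $v\in V$ this gives
\begin{equation}\label{eq:dom}
L_t(\tp(x),x)\ge e^{-t\Delta_v/2}L_t(v,x).
\end{equation}
The left side costs one oracle call. It dominates the likelihood of every longest vector, including those never seen, and its integral against $\dnorm(0,tI)$ is at most $J$. The next two lemmas exploit these two facts. Both concern one sweep with fixed inputs.

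\begin{lemma}\label{lem:cost}
Suppose that $S^+=\{u\in V\mid\dist(u,S)\le4a/\sqrt{t'}\}$ can be covered by $K$ balls of radius $1/(a\sqrt{t''})$. Then the sweep makes at most $6\lambda(m+1)^2K$ oracle calls in expectation. One can always take $K=J$.
\end{lemma}

The \emph{path} of a particle is the sequence $(x_0,\dots,x_i)$ of positions of its ancestors and itself. Fix $v\in V$ and write $b_i=x_i-t_iv$. Let $\Pr_v$ be the law of $(x_0,\dots,x_m)$ under which $b_i$ is a standard Brownian motion at time $t_i$. We call a path \emph{regular} for $v$ if, for all $u,w\in V$ and all $i$,
$$
|(u-w)^\tran b_i|\le a\sqrt{t_i}\,\|u-w\|,\qquad
|(u-w)^\tran(b_{i+1}-b_i)|\le a\sqrt{h_i}\,\|u-w\|.
$$
By a union bound and~\eqref{eq:a},
\begin{equation}\label{eq:irr}
\Pr\nolimits_v(\text{not regular})\le(m+1)J^2e^{-a^2/2}\le e^{-a^2/4}.
\end{equation}

\begin{lemma}\label{lem:hit}
Let $v\in V$ satisfy $\dist(v,S)\le1/(2a\sqrt{t'})$ and $t''\Delta_v\le a^2$. Put $\theta=e^{-t''\Delta_v/2}$. On every path that is regular for $v$,
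\begin{equation}\label{eq:near}
\|\tp(x_i)-v\|\le3a/\sqrt{t_i},\qquad0\le i\le m.
\end{equation}
If $G$ is a measurable set of such paths, then the probability that no survivor of generation $m$ has its path in $G$ is at most $\exp(-\lambda\theta\Pr_v(G))$.
\end{lemma}

Both lemmas are proved in the appendix. Lemma~\ref{lem:hit} shows that step C turns a seed within $r$ of a longest vector into an answer within $r/2$ of it. The rest of the proof of Theorem~\ref{thm:main} shows that skipped scales do no harm, and that the scales used have a nearly linear total cost.

The same sweep finds the other constraints that contribute to $\mu$. Attribute each failure to its most heavily loaded constraint, by setting
$$
Q_v=\Pr\bigl(x\in H,\ \tp(x)=v\bigr),\qquad\text{so that}\quad\sum_{v\in V}Q_v=\mu .
$$
For $W\subseteq V$ let $\mu_W=\Pr(\cup_{v\in W}H_v)$.

\begin{theorem}\label{thm:list}
Let $0<\kappa\le1$. There is an algorithm that makes
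$$O\bigl(J\kappa^{-1}\log^7(\bar J/(\kappa\delta))\bigr)$$
oracle calls in expectation and returns $W\subseteq V$. With probability at least $1-\delta$, the set $W$ contains every $v$ with $Q_v\ge\kappa\umu$. In that case $(1-J\kappa)\mu\le\mu_W\le\mu$.
\end{theorem}
\begin{proof}
The algorithm is the search followed by one more sweep. Details are in the appendix.
\end{proof}

Take $\kappa=\varepsilon/\bar J$, and then run ALOE on the list $W$ with $n_0$ samples. That stage needs no oracle calls. By \citet[Sections 2 and 3]{omc}, its estimate $\hat\mu$ is unbiased for $\mu_W$ and has variance at most $|W|\mu_W^2/(4n_0)$. Whenever the conclusion of Theorem~\ref{thm:list} holds, we therefore have
$$
\e\bigl((\hat\mu/\mu-1)^2\bigm|W\bigr)\le\varepsilon^2+\frac J{4n_0}.
$$
Neither this error bound nor the bound on oracle calls involves $\mu$ or $d$.

\section{Comparisons}\label{sec:comp}

Maximizing the Euclidean norm over a polytope given by inequalities is NP-hard \citep{bgkl}. For general convex bodies given by oracles, polynomially many calls cannot beat an approximation factor of order $\sqrt{d/\log d}$ \citep{brieden}. Some dependence on $J$ is thus to be expected.

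The closest result that we know is due to \citet{bkk}. They call the same oracle in independent random directions, and learn the convex hull of $V$ to within $\varepsilon$ times its diameter using $J^{O(1/\varepsilon^2)}$ calls. That gives $R$ to any fixed relative accuracy in polynomially many calls, with an exponent that grows as the accuracy improves. Theorem~\ref{thm:main} gives $R$ exactly, with exponent one up to logarithms.

An exact answer can also be had by recovering all the vertices. Probing methods \citep{dey} do this at a cost that counts the facets of the hull of $V$ as well as its vertices, and there can be $2^{J/2}$ such facets. Enumeration in time polynomial in the input and the number of vertices is known for simple polytopes \citep{af} and for $0/1$ polytopes \citep{bl}. The latter are inscribed in a sphere, and Corollary~\ref{cor:poly} covers all inscribed polytopes, at the price of randomization.

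The next theorem shows that our search is optimal up to logarithms, and that it could not have been based on enumeration.

\begin{theorem}\label{thm:lower}
Consider any randomized algorithm that makes at most $q$ oracle calls.
\begin{compactenum}[\quad(i)]
\item For $J\ge4$ there is a set of $J$ vectors in $\real^2$ whose unique longest vector it outputs with probability at most $(q+1)/(J-1)$.
\item For $J=2k+2\ge4$ there is a set of $J$ vectors in $\real^{k+1}$ whose unique second longest vector it outputs with probability at most $(q+1)2^{-k}$. That vector defines a facet of the safe region.
\end{compactenum}
\end{theorem}

In both parts, $V$ is a fixed set $V_0$ together with one of $M$ possible extra vectors. Ties favor $V_0$, and any one query can reveal at most one of the $M$ possibilities. Fix the algorithm's random choices and run it on $V_0$. For all but $q$ of the possibilities, it would have received the same answers and produced the same output. So it is correct for at most $q+1$ of them. Averaging gives an instance with success probability at most $(q+1)/M$. It remains to give the two constructions.

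\subsection{A polygon with one corner cut}

Let $V_0$ consist of $M=J-1$ equally spaced unit vectors in the plane. The safe region is then a regular polygon. The extra vector bisects one of the $M$ gaps, and its length is strictly between $1$ and $1/\cos(\pi/M)$. It can beat all of $V_0$ only for query directions inside its own gap. This proves (i).

\subsection{A high dimensional pyramid}

Let $V_0=\{(4,0)\}\cup\{(0,\pm e_i)\mid1\le i\le k\}\subset\real\times\real^k$. The $M=2^k$ possible extra vectors are
$$
v_\sigma=\Bigl(2,\ \frac{k+1}{2k^2}\,\sigma\Bigr),\qquad\sigma\in\{-1,1\}^k.
$$
Each has length between $2$ and $\sqrt5$, so it is second longest. At the point $(1/4,\sigma)$ all loadings from $V_0$ are at most $1$, while that of $v_\sigma$ exceeds $1$. Hence $v_\sigma$ defines a facet. If $v_\sigma$ is the answer at $(s,y)$, then
$$
2s+\frac{k+1}{2k^2}\sigma^\tran y>\max\{4s,\|y\|_\infty\}\ge2s+\frac{\|y\|_\infty}2 .
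$$
This gives $\sigma^\tran y>(k-1)\|y\|_\infty$, which forces $\sigma_iy_i>0$ for all $i$. So the query determines $\sigma$, proving (ii).

\section{Power system infeasibility with redispatch}\label{sec:power}

\subsection{Model}

In the DC approximation, phase differences and line flows are linear in the power injections. Write the random injections as $\eta+Ax$ with $x\sim\dnorm(0,I)$. Let $z$ collect the controls chosen after $x$ is seen, such as generator adjustments and permitted curtailment. The balance equation and all operating limits can be written as $\Gamma x+Cz\le\ck$. A finite list of line outages, each with its own corrective action, only enlarges this system. The safe region is
$$
\cp=\{x\mid\Gamma x+Cz\le\ck\text{ for some }z\}.
$$
We assume that $\cp\ne\real^d$ and that the forecast $x=0$ is in the interior of $\cp$.

By linear programming duality, $v^\tran x\le1$ holds throughout $\cp$ exactly when $v$ belongs to
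\begin{equation}\label{eq:polar}
\cp^\circ=\{\Gamma^\tran y\mid y\ge0,\ C^\tran y=0,\ \ck^\tran y\le1\}.
\end{equation}
This polar set is bounded, because $0$ is interior to $\cp$. Its nonzero vertices correspond one to one with the facets of $\cp$. Take $V$ to be its vertex set; the zero vector, if present, gives an empty event. Then $\mu=\Pr(x\notin\cp)$, and one oracle call is one linear program over~\eqref{eq:polar}.

\subsection{Consequences}

\begin{corollary}
Suppose that $\Gamma$, $C$ and $\ck$ are rational, that $\cp\ne\real^d$, and that $0$ is interior to $\cp$. A randomized algorithm finds all the instantons exactly, with probability at least $3/4$, in time polynomial in the input length and the number of facets of $\cp$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:poly}(i) to~\eqref{eq:polar}, and return $v/\|v\|^2$ for each longest $v$.
\end{proof}

Only the facets of $\cp$ are counted here. The feasible set for $y$ in~\eqref{eq:polar} may have far more vertices, and they do not enter the bound. Theorem~\ref{thm:list} uses the same linear programs, so given a bound on the number of facets it extends ALOE to this model.

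\section{Discussion}\label{sec:disc}

The most likely constraint can be found in a nearly linear number of oracle calls, although the second most likely one can be exponentially well hidden. Inequality~\eqref{eq:dom} accounts for the difference: it loses nothing when $\Delta_v=0$, however large $t$ becomes. Theorem~\ref{thm:list} adds that a constraint can be very hard to find only if it is responsible for a very small share of the failures.

These are theoretical results, and we have not run the algorithm. The constants and powers of the logarithm were chosen to keep the proofs short, and a practical version would need much smaller ones. The output is correct with high probability but comes without a certificate. A projection can have exponentially many facets, and then our bounds are exponential too. The proofs use linear constraints and Gaussian inputs, so they do not cover the AC equations.

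Two questions remain. We do not know whether the logarithmic factors in Theorem~\ref{thm:main} can be removed for fixed $\delta$. We also do not know whether a list with $\mu_W\ge(1-\varepsilon)\mu$ can be found in nearly $J/\varepsilon$ calls, in place of $J^2/\varepsilon$.

\section*{Appendix: Proofs}

We first record the distribution of the particles in a sweep. The weight that step 2 assigns in generation $i$ is a deterministic function $c_i=c_i(x_0,\dots,x_i)$ of the path. We set it to zero if some prefix has weight zero. Let $\Pr_0$ be the law of a Brownian path without drift.

The survivors of generation $0$ form a Poisson process with intensity $nc_0$ relative to $\dnorm(0,t_0I)$. Now take a survivor of generation $i$ with answer $u$. The increments $y$ of its children form a Poisson process with intensity $2L_{h_i}(u,y)$ relative to $\dnorm(0,h_iI)$. Each child survives with probability $c_{i+1}/(2c_iL_{h_i}(u,y))$. So the increments of its surviving children are Poisson with intensity
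\begin{equation}\label{eq:child}
c_{i+1}/c_i\quad\text{relative to}\quad\dnorm(0,h_iI).
\end{equation}
By induction, the mean measure of the surviving paths in generation $i$ is $nc_i\rd\Pr_0$.

\subsection*{Proof of Lemma~\ref{lem:cost}}

For $U\subseteq V$ and $z\sim\dnorm(0,I)$, let $M_t(U)=\e\max_{u\in U}L_t(u,\sqrt t z)$. Suppose that $t\le t''$ and that $U$ lies in a ball with center $w$ and radius $1/(a\sqrt{t''})$. The variables $\xi_u=\sqrt t(u-w)^\tran z$ are centered Gaussians with variance at most $a^{-2}$. Shifting $z$ by $\sqrt tw$ and then using Jensen's inequality,
$$
M_t(U)=\e\max_{u\in U}e^{\xi_u-t\|u-w\|^2/2}
\le\Bigl(\sum_{u\in U}\e\,e^{a^2\xi_u}\Bigr)^{1/a^2}
\le\bigl(Je^{a^2/2}\bigr)^{1/a^2}\le3 .
$$
Therefore $M_t(S^+)\le3K$ for $t\le t''$.

Generation $0$ has $2nM_{t_0}(S)\le6nK$ candidates in expectation. Since $c_i\le\max_{u\in S^+}L_{t_i}(u,x_i)$, generation $i$ has at most $3nK$ survivors in expectation. They have at most $6nK$ children in expectation. Each candidate costs one call, there are $m+1$ generations, and $n=\lambda(m+1)$. \qed

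\subsection*{Proof of Lemma~\ref{lem:hit}}

Take a regular path and write $u_i=\tp(x_i)$. We have $(u_i-v)^\tran x_i\ge0$ and
$$2v^\tran(v-u_i)=\|u_i-v\|^2+\|v\|^2-\|u_i\|^2\ge\|u_i-v\|^2-\Delta_v.$$
Substituting $x_i=t_iv+b_i$ gives
\begin{equation}\label{eq:win}
(u_i-v)^\tran b_i\ge\frac{t_i}2\bigl(\|u_i-v\|^2-\Delta_v\bigr).
\end{equation}
For $D=\sqrt{t_i}\|u_i-v\|$, regularity now yields $2aD\ge D^2-a^2$. Hence $D\le3a$, which is~\eqref{eq:near}. It follows that $\dist(u_i,S)\le4a/\sqrt{t'}$, so the second case of step 2 never occurs along this path.

Next we show that
\begin{equation}\label{eq:weight}
c_i\ge\theta L_{t_i}(v,x_i),\qquad0\le i\le m.
\end{equation}
Suppose that $\sqrt h\|v-u\|\le1/(2a)$ and $|(v-u)^\tran b|\le a\sqrt h\|v-u\|$. Then
\begin{equation}\label{eq:two}
\frac{L_h(v,hv+b)}{L_h(u,hv+b)}
=\exp\Bigl((v-u)^\tran b+\frac h2\|v-u\|^2\Bigr)
\le\exp\Bigl(\frac12+\frac1{8a^2}\Bigr)\le2 .
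\end{equation}
Apply this with $h=t_0$ and $u$ the seed nearest to $v$. It shows that the weight from step 1 is at least $L_{t_0}(v,x_0)$. By~\eqref{eq:dom}, the cap applied in step 2 is always at least $\theta L_{t_i}(v,x_i)$. This gives~\eqref{eq:weight} for $i=0$. For the induction step, $h_i\le t_i/(36a^4)$ and~\eqref{eq:near} give $\sqrt{h_i}\|u_i-v\|\le1/(2a)$. With $y=x_{i+1}-x_i$, inequality~\eqref{eq:two} then gives
$$
2c_iL_{h_i}(u_i,y)\ge\theta L_{t_i}(v,x_i)L_{h_i}(v,y)=\theta L_{t_{i+1}}(v,x_{i+1}).
$$
The cap preserves this bound, so~\eqref{eq:weight} holds.

Let $g_i(x_0,\dots,x_i)$ be the probability that the path lies in $G$ when it is continued with drift $v$. Define
$$
Y_i=\sum_{\text{survivors of generation }i}\frac{\theta L_{t_i}(v,x_i)\,g_i(x_0,\dots,x_i)}{c_i}.
$$
If $g_i>0$, then $(x_0,\dots,x_i)$ extends to a regular path, and~\eqref{eq:weight} applies. Thus every term of $Y_i$ lies in $[0,1]$, and $c_i>0$ wherever $g_i>0$. From this and~\eqref{eq:child}, $(Y_i)$ is a martingale, with mean $\bar Y=n\theta\Pr_v(G)$.

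Given the earlier generations, the survivors of generation $i$ form a Poisson process. A sum of terms in $[0,1]$ over a Poisson process has variance no larger than its mean. Adding the variances of $Y_0$ and the $m$ martingale increments gives $\var(Y_m)\le(m+1)\bar Y$.

Finally, group the terms of $Y_m$ by their ancestor in generation $0$. This writes $Y_m$ as a sum of a Poisson number, with mean $\Lambda$ say, of independent copies of some $\xi\ge0$. So $\bar Y=\Lambda\e(\xi)$ and $\var(Y_m)=\Lambda\e(\xi^2)$. We may assume $\bar Y>0$. By the Cauchy--Schwarz inequality,
$$
-\log\Pr(Y_m=0)=\Lambda\Pr(\xi>0)\ge\frac{\bar Y^2}{\var(Y_m)}\ge\frac{\bar Y}{m+1}=\lambda\theta\Pr\nolimits_v(G).
$$
If $Y_m>0$, then some survivor has its path in $G$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Throughout, $r$ ranges over the numbers $2^k$, $k\in\mathbb Z$. We may think of the search as visiting all of them in decreasing order, and doing nothing when $S_r$ is empty at the time of the visit.

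\paragraph{Number of calls.}
Define the nonrandom set
$$
V_r=\bigl\{u\in V\bigm|r/(8a)\le\|u-u'\|\le10a^2r\text{ for some }u'\in V\bigr\}.
$$
In the sweep at scale $r$, any $u\in S^+$ is within $8a^2r$ of a seed $w$. That seed has a neighbor $w'$ with $r/(4a)\le\|w-w'\|\le2r$. The farther of $w$ and $w'$ from $u$ shows that $u\in V_r$. So $S^+\subseteq V_r$.

Let $\rho=1/(a\sqrt{t''})=r/(6a^2)$. Choose a maximal subset of $V_r$ whose points are at least $\rho$ apart, and let $K_r$ be its size. Lemma~\ref{lem:cost} applies with $K=K_r$. We claim that
\begin{equation}\label{eq:scales}
\sum_rK_r=O(J\log a).
\end{equation}

Fix a Euclidean minimum spanning tree of $V$, and write $|f|$ for the length of an edge $f$. The tree path between $u$ and $u'$ uses no edge longer than $\|u-u'\|$. The open balls of radius $\rho/2$ about the $K_r$ chosen points are disjoint. From a chosen point $u$, follow the tree path toward a point $u'$ as in the definition of $V_r$. Stop at the first vertex outside the ball about $u$, which exists because $r/(8a)\ge\rho$. The edges traversed have total length at least $\rho/2$. Each has an endpoint in the ball and length at most $10a^2r$. An edge has endpoints in at most two of the balls, so
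$$
K_r\le2\sum_{f:\,|f|\le10a^2r}\min\Bigl\{1,\frac{12a^2|f|}r\Bigr\}.
$$
For a fixed edge, $O(\log a)$ values of $r$ give a term equal to $1$, and the remaining terms sum to at most $2$. There are $J-1$ edges, which proves~\eqref{eq:scales}.

In particular, sweeps can occur only at a fixed set of $O(J\log a)$ scales, and the search terminates. Its expected number of calls is at most
$$
a^2+6a^2(m+1)^2\sum_rK_r=O(Ja^{10}\log^3a)=O\bigl(J\log^6(\bar J/\delta)\bigr).
$$

\paragraph{A good event.}
Fix $v,w\in V$. With probability at least $\Phi(-1)-Je^{-a^2/2}\ge0.15$, a point $z\sim\dnorm(0,I)$ satisfies
$$
(v-w)^\tran z\ge\|v-w\|\qquad\text{and}\qquad(u-w)^\tran z\le a\|u-w\|\quad\text{for all }u\in V.
$$
Its answer $u=\tp(z)$ has $u^\tran z\ge v^\tran z$. So, except with probability $e^{-0.15a^2}$, step A finds some $u$ with
\begin{equation}\label{eq:start}
\|v-w\|\le a\|u-w\|.
\end{equation}

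Now consider a sweep at a scale $r\ge6a\sqrt{\Delta_v}$ that has a seed within $r$ of $v$. Whether this happens is determined before the sweep begins. Here $r=1/(2a\sqrt{t'})$ and $t''\Delta_v\le1$, so Lemma~\ref{lem:hit} applies with $\theta\ge e^{-1/2}$. Let $G$ be the set of paths that are regular for $v$ and have $(v-w)^\tran b_m\ge\sqrt{t''}\|v-w\|$. By~\eqref{eq:irr}, $\Pr_v(G)\ge0.15$. So, except with conditional probability $e^{-a^2/12}$, some survivor has its path in $G$.

Let $u$ be the last answer on that path. By~\eqref{eq:near}, $\|u-v\|\le r/2$. By regularity and~\eqref{eq:win},
$$
a\|u-w\|\ge\frac{(u-v)^\tran b_m+(v-w)^\tran b_m}{\sqrt{t''}}\ge\|v-w\|-\frac{\sqrt{t''}\Delta_v}2 .
$$
Since $t''\Delta_v\le1$, the sweep has found some $u$ with
\begin{equation}\label{eq:step}
\|u-v\|\le r/2\qquad\text{and}\qquad\|v-w\|\le a\|u-w\|+\sqrt{\Delta_v}.
\end{equation}

Take a union bound over all pairs $(v,w)$, including $w=v$, and over the possible scales. All of these discoveries occur, except with probability $O(J^3\log a)\,e^{-a^2/12}$. This is at most $\delta$ when $C_0$ is large enough. We assume from now on that they all occur.

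\paragraph{Induction over scales.}
Fix $v\in V$. Call a pair $w,u\in W$, possibly equal, an \emph{$r$-pair} if
$$
\|v-w\|\le r,\qquad\|u-w\|\le2r,\qquad\|v-w\|\le a\|u-w\|+\sqrt{\Delta_v}.
$$
After step A, take any $w\in W$ and the corresponding $u$ from~\eqref{eq:start}. They form an $r$-pair for all sufficiently large $r$.

Suppose that $r\ge6a\sqrt{\Delta_v}$ and that $W$ contains an $r$-pair $(w,u)$ when scale $r$ is reached. We show that it contains an $(r/2)$-pair after that visit.

If $w\notin S_r$, then $\|u-w\|<r/(4a)$. Hence $\|v-w\|\le r/4+\sqrt{\Delta_v}\le r/2$, and $(w,u)$ is already an $(r/2)$-pair.

If $w\in S_r$, then a sweep takes place with a seed within $r$ of $v$. By~\eqref{eq:step} it finds some $w'$ within $r/2$ of $v$. By~\eqref{eq:step} for the pair $(v,w')$, it also finds some $u'$ within $r/2$ of $v$ with $\|v-w'\|\le a\|u'-w'\|+\sqrt{\Delta_v}$. Then $\|u'-w'\|\le r$, and $(w',u')$ is an $(r/2)$-pair.

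It follows that the final set $W$ has $\dist(v,W)\le r/2$ for every scale $r\ge6a\sqrt{\Delta_v}$. If $\Delta_v>0$, the smallest such scale gives~\eqref{eq:main}. If $\Delta_v=0$, let $r\to0$. \qed

\subsection*{Precision in Corollary~\ref{cor:poly}}

Take $\bar J=2^N$ and $\delta=1/20$. Below, ``poly'' denotes a polynomial in $N$, which may change from one use to the next. The parameters $a$, $m$ and $n$ are at most poly, and the vertices have poly bits. So every scale and time in use is a rational number with poly bits. The distance tests involve only these numbers, and can be done exactly after squaring.

Including the points discarded in step 1, the expected number of points generated is at most $J^2\,\mathrm{poly}$. By Markov's inequality, a bound of this form holds with probability $19/20$.

Every other decision is made from signs of quantities of three kinds. They are $(u-w)^\tran x$ and $\log L_{t_0}(u,x)-\log L_{t_0}(w,x)$, for distinct vertices $u,w$ and a new point $x$, and the difference between a fresh uniform variable and a threshold. The last kind covers survival and the Poisson counts. Given the past, each such quantity has density at most $2^{\rm poly}$, and there are at most $2^{\rm poly}$ of them. Except with probability $1/20$, none is within $2^{-\rm poly}$ of zero and no Gaussian variable exceeds $2^{\rm poly}$ in size.

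The logarithms of the positive weights are built from affine functions of the path by sums, maxima and minima, over at most $m+1$ generations. Hence working with poly bits reproduces all the decisions of the exact algorithm. The total probability of the exceptions is below $1/4$. \qed

\subsection*{Proof of Theorem~\ref{thm:list}}

We need to relate $Q_v$ to the probability that a drifting path has answer $v$, without losing a factor that depends on rarity.

\begin{lemma}\label{lem:tilt}
Let $t=R^{-4}$ and $z\sim\dnorm(0,I)$. If $Q_v\ge\kappa\umu$ with $0<\kappa\le1$, then
$$
\pi_v:=e^{-t\Delta_v/2}\Pr\bigl(\tp(tv+\sqrt tz)=v\bigr)\ge\frac{c_*\kappa}{\log(8/\kappa)}
$$
for an absolute constant $c_*>0$.
\end{lemma}
\begin{proof}
We begin with a dilation inequality. Let $\gamma$ be the standard Gaussian measure on $\real^k$, and let $F$ be convex. Then
\begin{equation}\label{eq:dil}
\gamma(\alpha F)\ge\gamma(F)^{\alpha^2},\qquad\alpha\ge1 .
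\end{equation}
To see this, suppose that $\gamma(F)>0$ and put $g(\alpha)=-\log\gamma(\alpha F)$. Let $\zeta$ have law $\gamma$ conditioned on $\alpha F$, with mean $\bar\zeta$. Differentiation gives $\alpha g'(\alpha)=\e\|\zeta\|^2-k$. A standard Gaussian conditioned on a convex set has covariance at most $I$ \citep{brli}, so $\alpha g'(\alpha)\le\|\bar\zeta\|^2$. By Jensen's inequality,
$$e^{\|\bar\zeta\|^2}\le\e\,e^{\bar\zeta^\tran\zeta}\le e^{\|\bar\zeta\|^2/2+g(\alpha)}.$$
Thus $\alpha g'\le2g$, so $g(\alpha)/\alpha^2$ is nonincreasing. This proves~\eqref{eq:dil}.

Put $\beta=1/R$, $\rho=\|v\|/R\in(0,1]$ and $Y=v^\tran z/R$. Let $E$ be the event $\tp(z)=v$. The definition of $Q_v$ and a change of measure give
$$
Q_v=\Pr(Y\ge\beta,\ E),\qquad\pi_v=\e\bigl(e^{\beta Y-\beta^2/2}1_E\bigr).
$$
Let $s=\log(8/\kappa)>2$. If $\beta\le s$, then the standard lower bound for Mills' ratio gives
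$$
\pi_v\ge e^{\beta^2/2}\kappa\,\Phi(-\beta)\ge\frac\kappa{\sqrt{2\pi}(1+s)},
$$
which suffices.

Now let $\beta>s$. Up to a null set, $E$ is the convex cone $\{x\mid v^\tran x\ge u^\tran x\text{ for all }u\in V\}$. Let $F$ be the set of $\zeta\perp v$ for which $v/\|v\|+\zeta$ is in this cone, and let $\gamma$ be the Gaussian measure on $v^\perp$. With $\varphi$ the $\dnorm(0,1)$ density, we have for $y>0$
$$
\Pr(Y\in\mathrm dy,\ E)=\frac{\psi(y)\varphi(y)}\rho\rd y,\qquad
\psi(y)=e^{-y^2(\rho^{-2}-1)/2}\,\gamma\bigl((y/\rho)F\bigr).
$$
By~\eqref{eq:dil}, $\psi(\alpha y)\ge\psi(y)^{\alpha^2}$ for $\alpha\ge1$.

We use the bound $\Phi(-\beta-y)\le e^{-\beta y}\Phi(-\beta)$, valid for $y\ge0$, twice. First, $\rho<1/2$ would give $Q_v\le\Phi(-2\beta)<\kappa\umu$, so $\rho\ge1/2$. Second, $\Pr(Y>\beta+1)\le e^{-s}\umu=\kappa\umu/8$. Therefore
$$\int_\beta^{\beta+1}\psi(y)\varphi(y)\rd y\ge\frac7{16}\,\kappa\,\Phi(-\beta),$$
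and some $y_0\in[\beta,\beta+1]$ has $\psi(y_0)\ge\kappa/8=e^{-s}$. For $y\in[y_0,y_0+1]$ we have $(y/y_0)^2\le1+3/s$, so $\psi(y)\ge e^{-s-3}$. Hence
$$
\pi_v\ge\int_{y_0}^{y_0+1}\psi(y)\varphi(y-\beta)\rd y\ge\frac{e^{-3}\varphi(2)}8\,\kappa ,
$$
which completes the proof.
\end{proof}

To prove the theorem, run the search with $\delta$ replaced by $\kappa\delta/2$, so that $a^2\ge C_0\log(2\bar J/(\kappa\delta))$. Let $\hat R$ be the greatest length in $W$, and stop if it is zero. Otherwise do one more sweep, with
$$
S=W,\qquad t''=\hat R^{-4},\qquad t'=t''/(144a^6),\qquad\lambda=a^4/\kappa .
$$
By Lemma~\ref{lem:cost} with $K=J$, this sweep makes $O(J\kappa^{-1}a^{12}\log^2a)$ calls in expectation. Together with Theorem~\ref{thm:main}, that gives the stated cost.

With probability at least $1-\delta/2$, the search achieves~\eqref{eq:main}, and then $\hat R=R$. Assume that it does, and let $Q_v\ge\kappa\umu$. For $C_0$ large enough, Lemma~\ref{lem:tilt} gives $\pi_v\ge2\kappa/a^2$. Since $e^{-t''\Delta_v/2}\ge\pi_v$, we have $t''\Delta_v\le2\log(a^2/\kappa)\le a^2$. Then~\eqref{eq:main} gives
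$$
\dist(v,S)\le\frac{6a^2}{\sqrt{t''}}=\frac1{2a\sqrt{t'}},
$$
so Lemma~\ref{lem:hit} applies. Let $G$ be the set of paths that are regular for $v$ and have $\tp(x_m)=v$. By~\eqref{eq:irr},
$$\theta\Pr\nolimits_v(G)\ge\pi_v-e^{-a^2/4}\ge\kappa/a^2.$$
So the sweep misses $v$ with probability at most $e^{-a^2}$. It misses some such $v$ with probability at most $Je^{-a^2}\le\delta/2$.

Finally, a failure whose most heavily loaded constraint lies in $W$ is counted in $\mu_W$. When no $v$ with $Q_v\ge\kappa\umu$ is missed, we therefore have
$$
0\le\mu-\mu_W\le\sum_{v\notin W}Q_v\le J\kappa\umu\le J\kappa\mu .
$$
This proves Theorem~\ref{thm:list}. \qed

\end{document}
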